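# Limiting eigenvalue distribution and spectral radius of Hermitian and skew-Hermitian splitting iterations with Haar unitary eigenvectors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The standard bounds for the Hermitian/skew-Hermitian splitting (HSS) iteration and its lopsided version (LHSS) do not determine the spectral radius, which also depends on the eigenvectors of the two parts. We show that this dependence disappears, in probability as the order tends to infinity, when the two eigenbases differ by a Haar unitary matrix. For any bounded prescribed spectra with limiting distributions, the Hermitian part being uniformly positive definite, the eigenvalue distributions of the coefficient matrix and of the iteration matrix converge to the Brown measures predicted by free probability. If the spectra have no outliers and neither limit is a point mass, the spectral radius also converges, and its limit is characterized by two scalar equations and one inequality. The proofs apply to products of arbitrary normal matrices under the corresponding assumptions and need no bound on the smallest singular value. As an application, for a small skew-Hermitian part of mean zero, the harmonic mean of all eigenvalues of the Hermitian part is an asymptotically optimal LHSS parameter.

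KEY WORDS: non-Hermitian positive-definite matrix; splitting; spectral radius; random unitary matrix; Brown measure

## 1. INTRODUCTION

Consider the system of linear equations

$$Ax=b,\qquad A=H+S\in\mathbb C^{n\times n} \tag{1}$$

where $H$ is Hermitian positive definite and $S$ is skew-Hermitian. Several well-known solvers for (1) have the following form.

*The two-step splitting iteration*: Starting from $x^{(0)}$, solve for $k=0,1,2,\ldots$

$$\begin{aligned}(\beta I+H)x^{(k+1/2)}&=(\beta I-S)x^{(k)}+b\\(\alpha I+S)x^{(k+1)}&=(\alpha I-H)x^{(k+1/2)}+b\end{aligned}\tag{2}$$

The choice $\beta=\alpha$ is the HSS method of Bai *et al.* [1]. The choice $\beta=0$ is the LHSS method of Li *et al.* [2], and general pairs are studied in [3, 4]. The iteration matrix $M(\alpha,\beta)$ is similar to

$$(\alpha I-H)(\beta I+H)^{-1}\cdot(\beta I-S)(\alpha I+S)^{-1}\tag{3}$$

In these papers the spectral radius $\rho(M)$ is bounded by the product of the norms of the two normal factors in (3), and the parameters are chosen to minimize the bound. For LHSS this gives $\alpha^*=2\lambda_{\max}\lambda_{\min}/(\lambda_{\max}+\lambda_{\min})$, in terms of the extreme eigenvalues of $H$. Li *et al.* point out that their bound involves neither the eigenvectors nor the smaller singular values of $S$. They plot the eigenvalues of $M$, and they find by trial that the best parameter differs from $\alpha^*$. Minimizers of the true spectral radius are known for special structures, see for example [5].

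We ask what the full spectra of $H$ and $S$ say about the eigenvalues of $M$ for *most* positions of the eigenvectors. Thus we take

$$H=\Lambda_n,\qquad S=U\Sigma_nU^*\tag{4}$$

where $U$ is Haar distributed on the unitary group. The matrices $\Lambda_n,\Sigma_n$ are deterministic and diagonal, with entries in fixed compact subsets of $(0,\infty)$ and $i\mathbb R$. Their eigenvalue distributions converge weakly to measures $m_H$ and $m_S$. The parameters are fixed, $\alpha+\beta\ne0$, and $-\beta$ and $-\alpha$ lie outside the respective compact sets.

Free probability [6] supplies a limiting operator for (3), and its Brown measure [7] is the natural candidate for the limiting eigenvalue distribution. For non-normal matrices, however, convergence of moments does not imply convergence of eigenvalues [8]. Likewise, the norm convergence theorem of Collins and Male [9] bounds the spectral radius only from above.

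Śniady [10] proved convergence to the Brown measure after a small Gaussian matrix is added. Without added noise, convergence is known for particular models. These include matrices invariant under unitary multiplication on both sides [11, 12], for which the support converges under further assumptions [13], and sums $H+S$ whose parts have two eigenvalues each [14]. Recently, Collins *et al.* [15] treated arbitrary polynomials in independent GUE matrices. We know of no earlier proof for general prescribed spectra as in (4).

In this paper we prove that the eigenvalue distributions of $A$ and $M$ converge in probability to the Brown measures, with no further assumption. If the prescribed spectra have no outliers and $m_H,m_S$ are not point masses, we prove that $\rho(M)$ converges in probability, and we identify the limit. The spectral radius of every fixed polynomial in $M$ converges as well.

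The main idea is that the Haar average of a plurisubharmonic function is convex in the directions leading out of the unitary group. This fact is classical [16], and similar convexity is used for Lyapunov exponents in [17]. Here it allows us to add Gaussian noise to $U$, in the spirit of [10], and then to remove the noise.

The paper proceeds as follows. Section 2 treats the eigenvalue distribution and Section 3 the spectral radius. Section 4 applies the results to the choice of parameters, and Section 5 contains concluding remarks.

## 2. THE EIGENVALUE DISTRIBUTION OF THE ITERATION MATRIX

We use only the normality of the factors in (3). Let $P_n=\operatorname{diag}(p_i)$ and $Q_n=\operatorname{diag}(q_j)$ be deterministic complex matrices, and put

$$T_n=P_nUQ_nU^*$$

We consider two assumptions.

**(A)** $P_n$ and $Q_n$ are uniformly bounded, and their eigenvalue distributions converge weakly to $\mu$ and $\nu$.

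**(B)** Neither $\mu$ nor $\nu$ is a point mass, $\max_i\operatorname{dist}(p_i,\operatorname{supp}\mu)\to0$, and $\max_j\operatorname{dist}(q_j,\operatorname{supp}\nu)\to0$.

Let $(\mathcal M,\tau)$ be the tracial free product of $L^\infty(\mu)$ and $L^\infty(\nu)$. Let $p,q$ be the two coordinate functions, and put $t=pq$. We write $\|\cdot\|$ for operator and Hilbert space norms, and $\|x\|_{L^d}=\tau(|x|^d)^{1/d}$. For matrices $\tau$ is the normalized trace, and $\sigma_1\geqslant\sigma_2\geqslant\cdots$ are the singular values.

The first lemma collects known results.

*Lemma 2.1*

(i) [6, 9] Under (A), the normalized trace of every $*$-polynomial in $P_n$ and $UQ_nU^*$ converges in probability to its value at $(p,q)$. Under (A) and (B), so does its operator norm.

(ii) [7] Each $x\in\mathcal M$ has a probability measure $\mu_x$ on its spectrum, the Brown measure, such that $\tau(\log|z-x|)=\int\log|z-\lambda|\,d\mu_x(\lambda)$ for all $z$. Moreover, $\tau(g(x))=\int g\,d\mu_x$ for $g$ holomorphic near the spectrum.

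(iii) [18, Proposition 4.1] If $x,y$ are $*$-free and $\tau(x)=\tau(y)=0$, then $\rho(xy)=\|x\|_{L^2}\|y\|_{L^2}$.

(iv) [19] The function $X\mapsto\log\rho(X)$ is plurisubharmonic (psh) on $\mathbb C^{n\times n}$.

For the norm statement in (i), first reorder the $q_j$ so that the joint distribution of the pairs $(p_i,q_i)$ tends to $\mu\otimes\nu$. This does not change the law of $UQ_nU^*$, and [9, Theorem 1.4] then applies. By (ii), every isolated point of the spectrum of $x$ is an atom of $\mu_x$, because a non-zero Riesz idempotent has positive trace.

The next lemma is the convexity property mentioned in the introduction.

*Lemma 2.2*
Let $\varphi$ be psh on $GL_n(\mathbb C)$, and put $\Psi(X)=\mathbb E\,\varphi(UX)$. Then

$$2\Psi(X)\leqslant\Psi(I)+\Psi(X^*X)\tag{5}$$

*Proof*
Write $X=V\exp(Y)$ with $V$ unitary and $Y$ Hermitian. The function $\psi(\zeta)=\Psi(\exp(\zeta Y))$ is subharmonic on $\mathbb C$ or identically $-\infty$. By invariance of Haar measure it depends only on $\operatorname{Re}\zeta$, so it is convex on $\mathbb R$. Inequality (5) says that $2\psi(1)\leqslant\psi(0)+\psi(2)$. □

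From now on $G$ is independent of $U$ and has independent circular complex Gaussian entries of variance $1/n$. We recall that $\mathbb E\|G\|^2$ is bounded and that $\mathbb P(\|G\|\leqslant3)\to1$. For a $k\times k$ submatrix $G_k$, the variable $n^k|\det G_k|^2$ is a product of Gamma variables of shapes $1,\ldots,k$. The $j$th has expected logarithm at least $\log j-1$. Hence

$$\mathbb E\log|\det G_k|\geqslant\tfrac k2\log(k/n)-k\tag{6}$$

Let $\circ$ denote the entrywise product, and let $\varphi$ be psh on $\mathbb C^{n\times n}$ with at most logarithmic growth. Then $\mathbb E\varphi(W\circ G)$ is psh in $W$ and depends only on the moduli $|W_{ij}|$. It is therefore *non-decreasing in each $|W_{ij}|$ and jointly convex in the variables $\log|W_{ij}|$*.

*Lemma 2.3*
Let $B,W\in\mathbb C^{n\times n}$ with all $W_{ij}\neq0$, and put $\omega=n^{-2}\sum_{i,j}|W_{ij}|^{-1}$. For $0\leqslant k\leqslant n$ and $\theta=k/n$,

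$$\frac1n\mathbb E\log|\det(B+W\circ G)|\geqslant\frac1n\sum_{i\leqslant n-k}\log\sigma_i(B)-\theta\log\frac{8\omega}{\theta^4}\tag{7}$$

where the last term is zero if $k=0$.

*Proof*
The case $k=0$ follows from monotonicity. Let $k\geqslant1$. We may assume that the product $\sigma_1(B)\cdots\sigma_{n-k}(B)$ is positive. It is the norm of the $(n-k)$th compound matrix of $B$, whose order is $\binom nk$. So some minor $D$ of order $n-k$ satisfies

$$\log|D|\geqslant\sum_{i\leqslant n-k}\log\sigma_i(B)-k(1-\log\theta)$$

Let $\mathcal I,\mathcal J$ be the sets of deleted rows and columns. By monotonicity we may replace $W$ by zero outside $\mathcal I\times\mathcal J$. The determinant then becomes $\pm D\det(C+Z)$, where $C$ is a Schur complement of $B$ and $Z=(W\circ G)_{\mathcal I\mathcal J}$.

The function $\zeta\mapsto\mathbb E\log|\det(\zeta C+Z)|$ is subharmonic and radial, so its value at $1$ is at least $\mathbb E\log|\det Z|$. This last quantity is convex in the $\log|W_{ij}|$ and invariant under permutations of $\mathcal I$ and of $\mathcal J$. Averaging over the permutations and then using Jensen's inequality, we get

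$$\mathbb E\log|\det Z|-\mathbb E\log|\det G_k|\geqslant\frac1k\sum_{\mathcal I\times\mathcal J}\log|W_{ij}|\geqslant-k\log\frac{\omega}{\theta^2}$$

Together with (6), the total loss is at most $k(2+\log\omega-\frac72\log\theta)$. This proves (7). □

*Theorem 2.4*
Under (A), the eigenvalue distributions of $P_nUQ_nU^*$ and $P_n+UQ_nU^*$ converge weakly in probability to $\mu_{pq}$ and $\mu_{p+q}$, respectively. In particular, the eigenvalue distributions of $M(\alpha,\beta)$ and $A$ converge in model (4).

*Proof*
For $z\in\mathbb C$ put $W_{ij}=z-p_iq_j$. Then

$$W\circ X=zX-P_nXQ_n,\qquad W\circ U=(zI-T_n)U\tag{8}$$

so $\|W\circ X\|\leqslant C_z\|X\|$ uniformly in $n$. Let $\sigma_i$ be the singular values of $zI-T_n$. By Lemma 2.1(i), their distribution converges in probability to the distribution $m_z$ of $|z-t|$. Define

$$\Phi_n^\eta(z)=\frac1n\sum_i\log(\sigma_i+\eta),\qquad\Phi^\eta(z)=\int\log(\sigma+\eta)\,dm_z(\sigma)$$

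and omit the superscript when $\eta=0$.

Fix $z$ with $\Phi(z)>-\infty$, which excludes only a null set. We have $\Phi_n\leqslant\Phi_n^\eta$. Also $\Phi^\eta_n\to\Phi^\eta$ in mean for $\eta>0$, and $\Phi^\eta\downarrow\Phi$ as $\eta\downarrow0$. Thus

$$\mathbb E(\Phi_n(z)-\Phi(z))_+\to0\tag{9}$$

For the lower bound let $\omega_n(z)=n^{-2}\sum|z-p_iq_j|^{-1}$. Fix $L$, and consider only those $n$ for which $\omega_n(z)\leqslant L$. Apply Lemma 2.2 with

$$\varphi(X)=n^{-1}\log|\det(W\circ X)|,\qquad X=I+\eta G,\qquad 0<\eta<1$$

The singular values of $W\circ(UX^*X)$ are at most $\sigma_i+C_z\|X^*X-I\|$, and $\mathbb E\|X^*X-I\|=O(\eta)$. Jensen's inequality gives $\mathbb E\Psi(X^*X)\leqslant\mathbb E\Phi_n^{C\eta}(z)$, with $C$ independent of $n$ and $\eta$. Since $(U,UG)$ has the same law as $(U,G)$, inequality (5) yields

$$\mathbb E\Phi_n(z)\geqslant2\,\mathbb E\varphi(U+\eta G)-\mathbb E\Phi_n^{C\eta}(z)\tag{10}$$

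Conditionally on $U$, apply Lemma 2.3 to $W\circ U$ and $\eta W$, with $k=\#\{i:\sigma_i\leqslant\eta\}$. Choose $\eta$ with $m_z\{\eta\}=0$, and put $\theta_\eta=m_z[0,\eta]$. By bounded convergence,

$$\liminf_n\mathbb E\varphi(U+\eta G)\geqslant\int_{\sigma>\eta}\log\sigma\,dm_z-\theta_\eta\log\frac{8L}{\eta\,\theta_\eta^4}$$

As $\log\sigma$ is $m_z$-integrable, $\theta_\eta\log(1/\eta)\to0$. So the right-hand side tends to $\Phi(z)$ as $\eta\to0$. Now (10) gives $\liminf_n\mathbb E\Phi_n(z)\geqslant\Phi(z)$. With (9), we obtain $\mathbb E|\Phi_n(z)-\Phi(z)|\to0$ along the indices considered.

On any disc $\Delta$ the integrals of $\omega_n$ are uniformly bounded. Hence the part of $\Delta$ where $\omega_n>L$ has area $O(1/L)$. Since $L$ is arbitrary, $\Phi_n\to\Phi$ in measure for the product of probability and area on $\Delta$. The functions $\Phi_n$ and $\Phi$ are logarithmic potentials of probability measures on a fixed compact set, so they are uniformly bounded in $L^2(\Delta)$. Therefore $\mathbb E\int_\Delta|\Phi_n-\Phi|\to0$. Taking distributional Laplacians proves the assertion for the product.

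For the sum, the same proof applies with $W_{ij}=z-p_i-q_j$. □

## 3. THE SPECTRAL RADIUS OF THE ITERATION MATRIX

Theorem 2.4 does not settle the spectral radius, because a Brown measure can have smaller support than the spectrum. In this section we assume (A) and (B). We first compute $\rho(t)$, and then prove that the matrices attain it.

Call $z\ne0$ *admissible* if there are $u,v\in\mathbb C$ with $z\neq uv$, $z\notin v\operatorname{supp}\mu$ and $z\notin u\operatorname{supp}\nu$, such that

$$\int\frac{p-u}{z-vp}\,d\mu(p)=0,\qquad\int\frac{q-v}{z-uq}\,d\nu(q)=0\tag{11}$$

and

$$|z|^2\int\left|\frac{p-u}{z-vp}\right|^2d\mu(p)\int\left|\frac{q-v}{z-uq}\right|^2d\nu(q)<1\tag{12}$$

Denote the two integrands in (11) by $x$ and $y$. Direct multiplication gives

$$(z-uv)(z-pq)=(z-vp)(1-zxy)(z-uq)$$

By Lemma 2.1(iii), an admissible $z$ is therefore outside the spectrum of $t$, and

$$(z-t)^{-1}=(z-uv)\sum_{j\geqslant0}(z-uq)^{-1}(zxy)^j(z-vp)^{-1}\tag{13}$$

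Only the term $j=0$ contributes to the trace. Since $(z-uv)/(z-vp)=1+vx$ has mean one, and likewise for $q$, we get

$$\tau((z-t)^{-1})=(z-uv)^{-1}\tag{14}$$

Factorizations of this kind are due to Haagerup [20], and Lehner [21] used them to locate spectra. We need a converse.

Let $\mathcal H=L^2(\mu)\otimes L^2(\nu)$, and let $\mathcal H_0$ be the tensor product of the two subspaces of mean zero. Regrouping the orthogonal decomposition of a free product into reduced words [6] gives

$$L^2(\mathcal M)\cong\bigoplus_{j\geqslant0}\mathcal H\otimes\mathcal H_0^{\otimes j}\tag{15}$$

Here $f(q)x_1y_1\cdots x_jy_je(p)$ corresponds to $(e\otimes f)\otimes(x_1\otimes y_1)\otimes\cdots\otimes(x_j\otimes y_j)$, where the $x_i$ and $y_i$ are mean zero functions of $p$ and $q$.

Let $e,f\geqslant0$ be continuous functions, positive at two or more points of $\operatorname{supp}\mu$ and $\operatorname{supp}\nu$, respectively. Multiply (11) by $z$ and apply the implicit function theorem in the variable $1/z$. This gives a holomorphic solution near $z=\infty$, with $u(\infty)=\tau(p)$ and $v(\infty)=\tau(q)$, and it makes all large $z$ admissible. For these $z$, formula (13) reads

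$$z\,f(q)(z-t)^{-1}e(p)\cong\bigoplus_{j\geqslant0}K(z)\otimes\xi(z)^{\otimes j}\tag{16}$$

where

$$K(z)=\frac{z(z-uv)e(p)f(q)}{(z-vp)(z-uq)}\in\mathcal H,\qquad\xi(z)=z\,x\otimes y\in\mathcal H_0$$

*Lemma 3.1*
Let $\Omega$ be a connected open neighbourhood of $\infty$ in the Riemann sphere. Suppose that the left-hand side of (16) continues to a holomorphic map $\Omega\to L^2(\mathcal M)$. Then $K$ and $\xi$ continue holomorphically to $\Omega$, where (16) holds and $\|\xi\|\leqslant1$. Moreover, the non-admissible points have no accumulation point in $\Omega$.

*Proof*
Let $K_j$ be the components of the continuation, and put $K=K_0$. The function $\chi(z)=\langle K(z),e\otimes f\rangle$ does not vanish at $\infty$. Pairing the first factor of $K_1$ with $e\otimes f$ and dividing by $\chi$ continues $\xi$ meromorphically. By the identity theorem, $K_j=K\otimes\xi^{\otimes j}$. Since $\sum\|K_j\|^2<\infty$, we have $\|\xi\|<1$ wherever $\chi\neq0$. The singularities of $\xi$ are thus removable.

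Put $p_e=\int pe\,d\mu/\int e\,d\mu$. Near $\infty$ the formula for $K$ gives

$$z\iint K\,\overline{(p-p_e)}\,d\mu\,d\nu=v\iint pK\,\overline{(p-p_e)}\,d\mu\,d\nu$$

At $\infty$ the integral on the right equals $\int f\,d\nu\int e|p-p_e|^2d\mu>0$. So $v$ continues meromorphically to $\Omega$, and by symmetry so does $u$.

Discard $\infty$, the poles of $u$ and $v$, and the zeros of $\chi$ and $z(z-uv)$. These points do not accumulate in $\Omega$. At all other points

$$(z-vp)(z-uq)\,\xi(z)=z(p-u)(q-v)\quad\text{in }\mathcal H\tag{17}$$

Suppose that such a point $z_0$ satisfies $z_0=v(z_0)p_0$ with $p_0\in\operatorname{supp}\mu$. Then $p_0\ne u(z_0)$. Choose $q_0\in\operatorname{supp}\nu$ different from $v(z_0)$. For $z$ in a small disc $\Delta$ about $z_0$ and almost all $(p,q)$ near $(p_0,q_0)$, equation (17) gives

$$|\xi(z)(p,q)|\geqslant\frac{c}{|z-v(z)p|}$$

with $c>0$. The function $z-v(z)p_0$ is not identically zero, because $v$ is bounded at $\infty$. By Rouché's theorem, $z-v(z)p$ has a zero in $\Delta$ for every $p$ near $p_0$. Tonelli's theorem then shows that the area integral of $\|\xi\|^2$ over $\Delta$ is infinite, a contradiction.

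Hence $z_0\notin v\operatorname{supp}\mu$, and similarly $z_0\notin u\operatorname{supp}\nu$. By (17), $\xi(z_0)=z_0\,x\otimes y$ with $x,y\neq0$. Now $\xi(z_0)\in\mathcal H_0$ gives (11), and $\|\xi(z_0)\|<1$ gives (12). □

*Theorem 3.2*
Let $\mu,\nu$ be compactly supported and not point masses. Then $\rho(t)=\max\{r_1,r_2\}$, where

$$\begin{aligned}r_1&=\inf\{r>0:\text{ all but finitely many }z\text{ with }|z|>r\text{ are admissible}\}\\r_2&=\sup\{|p_0q_0|:\ \mu\{p_0\}+\nu\{q_0\}\geqslant1\}\end{aligned}\tag{18}$$

and $r_2=0$ if there is no such pair of atoms.

*Proof*
Lemma 3.1 with $e=f=1$ and $\Omega=\{|z|>\rho(t)\}\cup\{\infty\}$ gives $r_1\leqslant\rho(t)$. The product of two non-zero free projections whose traces sum to at least one has norm one [6]. So each $p_0q_0$ in (18) is an approximate eigenvalue of $t$, and $r_2\leqslant\rho(t)$.

Suppose that $\rho(t)>r_1$, and let $z_0$ be a spectral point of maximal modulus. It is isolated, hence an atom of $\mu_t$. Let $z\to z_0$ through admissible points. By (14), $z-uv\to0$. Along a subsequence, $z/v\to p_0$ and $z/u\to q_0$ in the Riemann sphere.

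The function $1+vx=(z-uv)/(z-vp)$ has mean one. It tends to zero uniformly on $\operatorname{supp}\mu$ outside any neighbourhood of $p_0$. Thus $p_0$ is finite, and the Cauchy–Schwarz inequality gives

$$\liminf\|vx\|_{L^2}^2\geqslant1/\mu\{p_0\}-1\in(0,\infty]$$

The same holds for $uy$ and $q_0$, and $p_0q_0=\lim z^2/(uv)=z_0$. From (12) and $uv/z\to1$ we obtain $(1/\mu\{p_0\}-1)(1/\nu\{q_0\}-1)\leqslant1$. This means that $\mu\{p_0\}+\nu\{q_0\}\geqslant1$, so $\rho(t)\leqslant r_2$. □

To return to matrices we need a second Gaussian estimate.

*Lemma 3.3*
Let $R,W\in\mathbb C^{n\times n}$. Let $D_1=\operatorname{diag}(e_i)$ and $D_2=\operatorname{diag}(f_j)$ be non-negative, with $e_if_j\leqslant|W_{ij}|$. If $L>0$ and $\mathbb P\{\rho(R(W\circ G))\leqslant L\}\geqslant c>0$, then

$$\sigma_k(D_2RD_1)\leqslant L\exp(1+1/c)\sqrt{n/k},\qquad k=1,\ldots,n$$

*Proof*
Write $\sigma_i=\sigma_i(D_2RD_1)$ and assume $\sigma_k>0$. Put $\ell(X)=\log\rho(R(W\circ X))$. We use monotonicity, unitary invariance of $G$, monotonicity again, and (6):

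$$\begin{aligned}\mathbb E\ell(G)&\geqslant\mathbb E\log\rho(RD_1GD_2)=\mathbb E\log\rho(\operatorname{diag}(\sigma_i)G)\\&\geqslant\mathbb E\log\rho(\sigma_kG_k)\geqslant\log\sigma_k+\tfrac12\log(k/n)-1\end{aligned}\tag{19}$$

Let $G'$ be an independent copy of $G$. The function $\ell(\zeta_1G+\zeta_2G')$ is psh and logarithmically homogeneous on $\mathbb C^2$. Almost surely it is not identically $-\infty$. The Riesz representation on the Riemann sphere gives

$$\ell(\zeta_1G+\zeta_2G')=N+\int\log|\zeta_1w_2-\zeta_2w_1|\,dm(w)$$

where the number $N$ and the probability measure $m$ on unit vectors depend on $G,G'$.

For unit $\zeta$ the integral is non-positive, and its average over the unit sphere is $-\frac12$. Also $\zeta_1G+\zeta_2G'$ has the law of $G$. Hence $N\geqslant\max\{\ell(G),\ell(G')\}$ and $\mathbb EN=\mathbb E\ell(G)+\frac12$. It follows that

$$c\,(\mathbb E\ell(G)-\log L)\leqslant\mathbb E(\ell(G')-\ell(G))_+\leqslant\mathbb E(N-\ell(G))=\tfrac12$$

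Combining this with (19) proves the lemma. □

*Theorem 3.4*
Under (A) and (B), $\rho(F(T_n))\to\rho(F(t))$ in probability for every polynomial $F$. In particular, $\rho(T_n)\to\max\{r_1,r_2\}$ in probability.

*Proof*
We may assume that $F$ is not constant. Put $T(X)=P_nXQ_nX^{-1}$, so that $T_n=T(U)$.

(1) *A stable upper bound.* Let $r'>\rho(F(t))$, and choose $m$ with $\|F(t)^m\|<(r')^m$. For $\|X-I\|\leqslant\frac12$ we have $\|T(UX)-T_n\|\leqslant C\|X-I\|$. By Lemma 2.1(i), there are $\kappa\in(0,\frac12)$ and events $\mathcal E_n$ with $\mathbb P(\mathcal E_n)\to1$, on which

$$\rho(F(T(UX)))\leqslant r'\quad\text{whenever }\|X-I\|\leqslant\kappa\tag{20}$$

Outside $\mathcal E_n$ the left-hand side is still uniformly bounded. This proves the upper bound, and it proves the theorem if $\rho(F(t))=0$.

Otherwise scale $F$ so that $\rho(F(t))=1$. If the theorem fails, there is $\gamma\in(0,1)$ such that, along a subsequence,

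$$\mathbb P\{\log\rho(F(T_n))\leqslant-\gamma\}\geqslant\gamma\tag{21}$$

We work along this subsequence. Put $\varepsilon=\gamma^2/24$, use (20) with $r'=\exp(\varepsilon)$, and choose $\eta>0$ with $6\eta+9\eta^2\leqslant\kappa$.

(2) *A small spectral radius persists under noise.* The function

$$\varphi(X)=\max\{\log\rho(F(T(X))),-\gamma\}$$

is continuous and psh on $GL_n(\mathbb C)$. By (20) and (21), its average in Lemma 2.2 satisfies $\Psi(I)\leqslant\varepsilon-\gamma^2+o(1)$. For $\|G\|\leqslant3$ and $|\zeta|=\eta$, inequalities (5) and (20) give, uniformly,

$$\Psi(I+\zeta G)\leqslant\varepsilon-\gamma^2/2+o(1)$$

Let $g(\zeta)=\varepsilon-\varphi(U(I+\zeta G))$, and let $\bar g$ be its mean on $|\zeta|=\eta$. For each such $G$ we have $\bar g\leqslant2$ and $\mathbb E_U\bar g\geqslant\gamma^2/2-o(1)$. So $\bar g\geqslant\gamma^2/4$ with probability at least $\gamma^2/8-o(1)$.

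On $\mathcal E_n$ the function $g$ is non-negative and superharmonic on $|\zeta|\leqslant\eta$. The Poisson kernel is at least $\frac13$ on the disc of half the radius. Thus $\bar g\geqslant\gamma^2/4$ implies $g\geqslant2\varepsilon$ on that disc.

Put $c=\gamma^2/20$, and recall that $(U,UG)$ has the law of $(U,G)$. For large $n$, the following event has probability at least $2c$:

$$U+\zeta G\text{ is invertible and }\log\rho(F(T(U+\zeta G)))\leqslant-\varepsilon\quad\text{for all }|\zeta|\leqslant\eta/2\tag{22}$$

Let $\mathcal U_n$ be the set of $U$ for which (22) has conditional probability at least $c$. Then $\mathbb P(\mathcal U_n)\geqslant c$.

(3) *A resolvent bound independent of $n$.* Choose two points of $\operatorname{supp}\mu$ and two of $\operatorname{supp}\nu$. Choose $r_0\in(\exp(-\varepsilon),1)$ so that $\Gamma=\{z:|F(z)|=r_0\}$ contains no critical point of $F$ and none of the four products of the chosen points. There are continuous $e,f\geqslant0$, positive at the chosen points, such that $e(p)f(q)\leqslant|z-pq|$ for all $z\in\Gamma$ and all scalars $p,q$.

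Fix $U\in\mathcal U_n$. By (22) with $\zeta=0$, all eigenvalues of $T_n$ lie in $\{|F|<r_0\}$. For $z\in\Gamma$ take $W$ as in (8), and put

$$R=(W\circ U)^{-1}=U^*(zI-T_n)^{-1}$$

Since $W\circ X=(zI-T(X))X$, event (22) implies that $I+\zeta R(W\circ G)$ is invertible for $|\zeta|\leqslant\eta/2$. Hence it implies $\rho(R(W\circ G))\leqslant2/\eta$. Lemma 3.3 gives

$$\sigma_k\big(f(UQ_nU^*)(zI-T_n)^{-1}e(P_n)\big)\leqslant C\sqrt{n/k}$$

with $C$ independent of $n$, $k$, $z\in\Gamma$ and $U\in\mathcal U_n$. These matrices are therefore uniformly bounded in $L^d$ for each $1\leqslant d<2$. Cauchy's formula on $\Gamma$ yields

$$\|f(UQ_nU^*)\,T_n^jF(T_n)^k\,e(P_n)\|_{L^d}\leqslant C_d\,r_0^k,\qquad0\leqslant j<\deg F,\quad k\geqslant0\tag{23}$$

(4) *Passage to the limit.* By Lemma 2.1(i) and polynomial approximation, the left-hand side of (23) converges in probability to $\|f(q)t^jF(t)^ke(p)\|_{L^d}$. As $\mathbb P(\mathcal U_n)\geqslant c$, the limit obeys the same bound. Use $\|a\|_{L^2}\leqslant\|a\|_{L^d}^{d/2}\|a\|^{1-d/2}$, take $k$th roots, and let first $k\to\infty$ and then $d\to2$. We obtain

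$$\limsup_{k\to\infty}\|f(q)t^jF(t)^ke(p)\|_{L^2}^{1/k}\leqslant r_0$$

Let $F_z(\lambda)=(F(z)-F(\lambda))/(z-\lambda)$, a polynomial in $z$ and $\lambda$. For large $z$,

$$f(q)(z-t)^{-1}e(p)=\sum_{k\geqslant0}F(z)^{-k-1}f(q)F_z(t)F(t)^ke(p)$$

The series converges locally uniformly in $L^2(\mathcal M)$ on $\{|F|>r_0\}$. This set is connected by the maximum principle. By Lemma 3.1, every spectral point of $t$ in it is isolated.

Since $\rho(F(t))=1$, there is a spectral point $z_0$ with $|F(z_0)|=1$. Being isolated, it is an atom of $\mu_t$. By Theorem 2.4, every neighbourhood of $z_0$ contains an eigenvalue of $T_n$ with probability tending to one. This contradicts (21). □

The *outer boundary* of a compact set is the boundary of the unbounded component of its complement. It is the part of the spectrum that governs polynomial acceleration of (2).

*Corollary 3.5*
Assume (A) and (B), and let $\varepsilon>0$. With probability tending to one, every eigenvalue of $T_n$ is within $\varepsilon$ of the spectrum of $t$, and every point of the outer boundary of that spectrum is within $\varepsilon$ of an eigenvalue of $T_n$.

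*Proof*
By norm convergence, $\sigma_n(zI-T_n)\to\|(z-t)^{-1}\|^{-1}$ in probability for $z$ outside the spectrum. These functions are 1-Lipschitz in $z$, which gives the first assertion.

Let $z_0$ be on the outer boundary. Choose $z_1$ in the unbounded component with $|z_1-z_0|<\varepsilon/10$. By Runge's theorem, $(z-z_1)^{-1}$ can be approximated by polynomials uniformly near the spectrum. So some polynomial $F$ satisfies $|F(z)|\leqslant|F(z_0)|/2\neq0$ for all $z$ near the spectrum with $|z-z_0|\geqslant\varepsilon/2$. Theorem 3.4 then forces an eigenvalue within $\varepsilon/2$ of $z_0$. A finite covering completes the proof. □

## 4. OPTIMAL PARAMETERS AND AN EXAMPLE

We return to model (4). Throughout this section $m_H$ and $m_S$ are not point masses, and $\Lambda_n,\Sigma_n$ have no outliers in the sense of (B). Let $h,s$ be $*$-free normal elements with distributions $m_H,m_S$, and put

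$$p=(\alpha-h)(\beta+h)^{-1},\qquad q=(\beta-s)(\alpha+s)^{-1}$$

By Theorem 3.4, $\rho(M(\alpha,\beta))$ converges in probability to $r(\alpha,\beta):=\rho(pq)$, which is given by (18).

By Lemma 3.1, $\xi$ is holomorphic with $\|\xi\|\leqslant1$ on $|z|>r(\alpha,\beta)$, and $\xi(\infty)=0$. The Schwarz lemma, followed by $z\to\infty$, gives

$$\|\xi(z)\|\leqslant\frac{r(\alpha,\beta)}{|z|},\qquad\|p-\tau(p)\|_{L^2}\,\|q-\tau(q)\|_{L^2}\leqslant r(\alpha,\beta)\tag{24}$$

The equations in the next theorem are those of free subordination, and the existence argument is that of [22]. Similar trace conditions appear in vector approximate message passing [23]. Theorem 3.4 is what connects them with the spectral radius.

*Theorem 4.1*
There is a unique pair $(\hat\alpha,\hat\beta)$ with $\operatorname{Re}\hat\alpha>0$ and $\operatorname{Re}\hat\beta\geqslant0$ such that

$$\int\frac{dm_H(\lambda)}{\hat\beta+\lambda}=\int\frac{dm_S(s)}{\hat\alpha+s}=\frac1{\hat\alpha+\hat\beta}\tag{25}$$

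It minimizes $r(\alpha,\beta)$ over all allowed complex pairs, and

$$r(\hat\alpha,\hat\beta)^2=\int\left|\frac{\hat\alpha-\lambda}{\hat\beta+\lambda}\right|^2dm_H\int\left|\frac{\hat\beta-s}{\hat\alpha+s}\right|^2dm_S<1\tag{26}$$

*Proof*
Put $J_H(\beta)=1/\tau((\beta+h)^{-1})-\beta$, and define $J_S(\alpha)$ in the same way. Then (25) says that $\hat\alpha=J_H(\hat\beta)$ and $\hat\beta=J_S(\hat\alpha)$.

Inversion maps each half-plane $\operatorname{Re}z\geqslant a>0$ into a disc, which is convex. Hence $\operatorname{Re}J_S(\alpha)\geqslant0$ for $\operatorname{Re}\alpha>0$, and $\operatorname{Re}J_H(\beta)\geqslant\min\operatorname{supp}m_H$ for $\operatorname{Re}\beta\geqslant0$. The function $J_H$ is bounded there, since it tends to $\tau(h)$ at infinity. So $J_H\circ J_S$ maps the right half-plane holomorphically into a compact subset of itself, and it has a unique fixed point.

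For this pair $\tau(p)=\tau(q)=0$, and Lemma 2.1(iii) gives the equality in (26). Take real parts of the traces in

$$|1+p|^2h=(\hat\alpha-\hat\beta p)(1+p^*),\qquad|1+q|^2s=(\hat\beta-\hat\alpha q)(1+q^*)$$

We get $\operatorname{Re}\hat\alpha>\|p\|_{L^2}^2\operatorname{Re}\hat\beta$ and $\operatorname{Re}\hat\beta=\|q\|_{L^2}^2\operatorname{Re}\hat\alpha$. This proves the inequality in (26).

For any pair with $r(\alpha,\beta)<1$ we have

$$(1-pq)^{-1}=(\alpha+\beta)^{-1}(\alpha+s)(h+s)^{-1}(\beta+h)$$

Decomposition (15) does not depend on the parameters, because $p,q$ are injective functions of $h,s$. The factors $\alpha+s$ on the left and $\beta+h$ on the right act only on the first tensor factor. By (16) with $e=f=1$, the vector $\xi(1)$ is therefore the same for all such pairs. At $(\hat\alpha,\hat\beta)$ we have $u=v=0$, so $\|\xi(1)\|=r(\hat\alpha,\hat\beta)$. Now (24) proves minimality. □

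We turn to the LHSS method in the regime for which it was designed, that of a dominant Hermitian part.

*Corollary 4.2*
Suppose that $\int s\,dm_S=0$. Let $r_\varepsilon(\alpha)$ be the limiting spectral radius of the LHSS iteration for $H+\varepsilon S$. Put

$$\alpha_H=\Big(\int\lambda^{-1}dm_H\Big)^{-1},\qquad d_H^2=\int(\lambda^{-1}-\alpha_H^{-1})^2dm_H,\qquad\bar\sigma^2=\int|s|^2dm_S$$

Then, as $\varepsilon\downarrow0$,

$$r_\varepsilon(\alpha_H)\sim\inf_{\alpha\in\mathbb R\setminus\{0\}}r_\varepsilon(\alpha)\sim\varepsilon\,d_H\bar\sigma\tag{27}$$

For each fixed real $\alpha\neq0$,

$$\liminf_{\varepsilon\downarrow0}r_\varepsilon(\alpha)/\varepsilon\geqslant|\alpha^{-1}-\alpha_H^{-1}|\,\bar\sigma\tag{28}$$

*Proof*
Here $t=-\varepsilon(h^{-1}-\alpha^{-1})\,s(1+\varepsilon s/\alpha)^{-1}$. For $\alpha=\alpha_H$, the element $t/\varepsilon$ converges in norm to a product of free elements of mean zero. Lemma 2.1(iii) and upper semicontinuity of the spectral radius give $r_\varepsilon(\alpha_H)\leqslant(1+o(1))\varepsilon d_H\bar\sigma$.

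For $|\alpha|\geqslant\varepsilon^{2/3}$, the second inequality in (24) gives $r_\varepsilon(\alpha)\geqslant(1-o(1))\varepsilon d_H\bar\sigma$ uniformly. For $|\alpha|<\varepsilon^{2/3}$ and small $\varepsilon$, Lemma 2.1(ii) gives

$$r_\varepsilon(\alpha)\geqslant|\tau(p)\tau(q)|\geqslant\frac12\int\frac{\varepsilon^2|s|^2}{\alpha^2+\varepsilon^2|s|^2}\,dm_S\geqslant c\,\varepsilon^{2/3}$$

with $c>0$. This proves (27). Finally, $r_\varepsilon(\alpha)^2\geqslant|\tau(t^2)|$, and by freeness $\tau(t^2)/\varepsilon^2\to-(\alpha_H^{-1}-\alpha^{-1})^2\bar\sigma^2$. This proves (28). □

The parameter $\alpha^*$ of [2] is the harmonic mean of the two extreme eigenvalues of $H$, whereas $\alpha_H$ is the harmonic mean of all of them.

As an example, let $m_H$ be uniform on $[1,\lambda_{\max}]$ and $m_S$ uniform on $i[-1,1]$. Then

$$\alpha_H=\frac{\lambda_{\max}-1}{\log\lambda_{\max}},\qquad d_H^2=\frac1{\lambda_{\max}}-\frac1{\alpha_H^2},\qquad\bar\sigma^2=\frac13$$

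The bound of [2] at $\alpha^*$ is asymptotic to $\varepsilon(1-1/\lambda_{\max})/2$. Table I is obtained by evaluating these formulas.

Table I. LHSS parameters, and coefficients of $\varepsilon$ as $\varepsilon\downarrow0$.

| $\lambda_{\max}$ | $\alpha^*$ | $\alpha_H$ | Bound of [2] at $\alpha^*$ | Lower bound (28) at $\alpha^*$ | Value (27) at $\alpha_H$ |
|---|---|---|---|---|---|
| 10 | 1.82 | 3.91 | 0.450 | 0.169 | 0.107 |
| 100 | 1.98 | 21.5 | 0.495 | 0.264 | 0.051 |
| 1000 | 2.00 | 144.6 | 0.500 | 0.284 | 0.018 |

In this regime the limiting spectral radius at $\alpha^*$ exceeds the optimal one by a factor that is unbounded as $\lambda_{\max}$ grows.

## 5. CONCLUSIONS

When the eigenbases of $H$ and $S$ differ by a Haar unitary matrix, their two limiting spectral distributions determine the limiting eigenvalue distributions of $A$ and of the iteration matrix. If there are no outliers and neither distribution is a point mass, they also determine the limiting spectral radius and the outer boundary of the spectrum. The parameters can then be chosen by minimizing the limit of the true convergence factor.

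The results give no rate of convergence in $n$, and the parameters may not depend on $U$. They do not cover real orthogonal eigenbases, since Lemma 2.2 uses the fact that $GL_n(\mathbb C)$ is the complexification of the unitary group. They also make no claim about an individual structured matrix, such as the convection–diffusion matrices tested in [2].
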